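# The Price of Nested Preprocessing in Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—** When $N$ measurement blocks are linearly compressed before fusion, accurate estimation of $m$ states can require as few as $m$ transmitted values. The preprocessors, however, are normally redesigned for each division of these values among the blocks. We ask what is lost if every block fixes one transform and sends as many leading coefficients as its link permits. We consider blocks that each observe the whole of a white state in white noise, at a common signal-to-noise ratio $\rho\ge1$. The loss is the ratio of the mean square error to that of a redesigned system, for the worst division. For three blocks, an explicit design has loss at most 153 for all $m$ and $\rho$. For $N\ge8$, every design loses a positive power of $\min(m,\rho)$. For such $N$ and sufficiently large $m$, the optimal loss lies between $C_N^{-1}\rho^{1/2-3/\sqrt N}$ and $7\sqrt\rho$. Nesting is the cause: if each transform may depend on its own budget, the loss is bounded for every fixed $N$. Boundedness for nested designs with $4\le N\le7$ remains open.

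**Index Terms—** Distributed state estimation, dimension reduction, nested transforms, noise amplification, universally decodable matrices.

## I. INTRODUCTION

A cluster of sensors often collects more values than its link can carry, so it forwards a few linear combinations of them. Ma, Yang, Chen, Liu and Wang [1] studied how to choose these combinations when block $i$ may send $c_i$ values. Their power grid and target tracking experiments revealed a *border line*: the error falls abruptly when $c_1+\dots+c_N$ reaches the number $m$ of states. This happened for many different divisions of the total.

Each division in those experiments had its own preprocessors. If link capacities fluctuate, or a transmission is interrupted, one would prefer a *nested* design. Each block then computes one ordered list of coefficients, and the fusion center uses whichever prefixes arrive. For a single block this costs nothing, since the Karhunen–Loève transform is nested. We ask whether one nested design can serve the entire border line.

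Designs for prescribed budgets were developed in [1]–[3], and Fang and Li [4] treated homogeneous networks. The closest work in estimation is by Goela and Gastpar [5]. They noted that the distributed Karhunen–Loève transform is not nested, and constructed nested transforms for reconstruction along a sensor schedule.

Without noise, our requirement defines the universally decodable matrices of Tavildar and Viswanath [6]. Their algebraic theory, including Kronecker powers, is treated in [7]. Ramamoorthy, Tang and Vontobel [8] used real versions for coded computation and compared their condition numbers numerically. Noise amplification under arbitrary or random erasures was studied in [9], [10]. Prefix patterns are far fewer than arbitrary ones, and for two blocks they need cause no amplification. We know of no earlier dimension-free construction for three blocks, and no earlier growing lower bound that covers all designs with a fixed number of blocks.

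This paper supplies both. Three blocks can be nested at constant cost, while eight cannot. With many blocks and a large state, the best nested design loses asymptotically half of the signal-to-noise ratio in decibels, and a random design attains this limit.

Section II defines the loss. Section III removes coordination between blocks without imposing nesting. Section IV constructs the three-block design, and Section V proves the lower bound. Section VI gives applications, and Section VII lists what remains open.

## II. PROBLEM FORMULATION

Consider the measurement blocks
$$z_i=x+n_i,\qquad i=1,\dots,N,\tag{1}$$
where $x,n_1,\dots,n_N\in\mathbb R^m$ are zero mean and mutually uncorrelated. The state has covariance $I$, each noise has covariance $\lambda I$, and $\rho=1/\lambda\ge1$. Other full-rank measurement matrices are treated in Section VI-A.

An *allocation* is a vector $c$ of nonnegative integers with $|c|:=\sum_ic_i=m$. Block $i$ sends $G_iz_i$, where $G_i$ has $c_i$ rows. The fusion center knows $c$ and applies the best linear estimator. If $P_i$ is the orthogonal projection onto the row space of $G_i$, the mean square error (MSE) is
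$$\lambda\operatorname{tr}\Big(\lambda I+\sum_iP_i\Big)^{-1}.$$
Since $\operatorname{tr}\sum_iP_i\le m$, convexity shows that this is at least $m\lambda/(1+\lambda)$. Assigning disjoint coordinates to the blocks attains that value. The loss relative to a system designed for $c$ is therefore
$$L(c)=\frac{1+\lambda}{m}\operatorname{tr}\Big(\lambda I+\sum_iP_i\Big)^{-1}\ge1.\tag{2}$$

Let $A(c)$ be the $m\times m$ matrix obtained by stacking the $G_i$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. If all $\|G_i\|\le1$ and $A(c)$ is invertible, then
$$L(c)\le\|A(c)^{-1}\|_F^2/m.\tag{3}$$
Indeed, $A^TA\preceq\sum_iP_i$, and $\frac{1+\lambda}{\lambda+s}\le\frac{\lambda+1/s}{1+\lambda}$ for $s>0$. Thus $L(c)$ is at most a convex combination of 1 and the right side of (3), which is itself at least 1.

*Definition 1:* A *nested design* consists of $m\times m$ matrices $U_1,\dots,U_N$, with $G_i$ equal to the first $c_i$ rows of $U_i$. The *price of nesting* is
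$$R_N(m,\rho)=\inf_{U_1,\dots,U_N}\ \max_{|c|=m}L(c).$$

By Gram–Schmidt orthogonalization, replacing dependent rows if necessary, the $U_i$ can be made orthogonal without increasing any $L(c)$. Also $R_2=1$, because two blocks can list the coordinates in opposite orders.

## III. PREPROCESSING WITHOUT COORDINATION

A nested preprocessor ignores both the other budgets and its own. We first show that ignoring the other budgets has a bounded cost.

*Theorem 1:* For all $N$ and $m$, there are preprocessors $G_i$, each depending on the allocation only through $c_i$, such that $L(c)\le(30N)^{2N}$ for every allocation and every $\rho$.

*Proof:* We use a Chinese remainder construction, omitting blocks with $c_i=0$. Let $h_i$ be the unique element of $\{2^{k+i/N}:k\in\mathbb Z\}$ in $[1/c_i,2/c_i)$. Put
$$a_i=e^{-h_ic_i},\qquad p_i(\zeta)=\zeta^{c_i}-a_i.$$
Identify vectors with polynomials through their coefficients, and let $y_i=x\bmod p_i$. Thus $(y_i)_t=\sum_{k\ge0}a_i^kx_{t+kc_i}$ for $0\le t<c_i$. The rows of this map have disjoint supports and norms at most $(1-e^{-2})^{-1/2}<1.1$. Define $G_ix=y_i/1.1$, so that $\|G_i\|\le1$.

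For $j\ne i$ we have $|h_ic_j-h_jc_j|\ge1-2^{-1/N}\ge1/(2N)$. Hence, at every root $\zeta$ of $p_i$,
$$|p_j(\zeta)|\ge|e^{-h_ic_j}-e^{-h_jc_j}|\ge e^{-2}\big(1-e^{-1/(2N)}\big)\ge\frac1{20N}.$$
The $p_i$ are therefore pairwise coprime, and partial fractions give
$$x=\sum_ig_i\prod_{j\ne i}p_j,\qquad \deg g_i<c_i.$$
At the roots of $p_i$ we have $y_i=g_i\prod_{j\ne i}p_j$. For any $g$ of degree below $c_i$, the mean of $|g|^2$ over these roots is $\sum_t|g_t|^2e^{-2h_it}$, which lies between $e^{-4}\|g\|^2$ and $\|g\|^2$. It follows that
$$\|g_i\|\le e^2(20N)^{N-1}\|y_i\|.$$
Multiplication by $p_j$ has norm at most $1+e^{-1}<3/2$. Consequently
$$\|A(c)^{-1}\|\le1.1\,e^2\sqrt N\,(30N)^{N-1}\le(30N)^N,$$
and (3) completes the proof. ∎

## IV. NESTED DESIGN FOR THREE BLOCKS

For $\theta_i=2\pi i/3$, $i=1,2,3$, let $B_i$ be the orthogonal matrix whose rows, in order, are
$$u_i=\tfrac1{\sqrt2}(\cos\theta_i,\sin\theta_i,1),\quad v_i=(-\sin\theta_i,\cos\theta_i,0),\quad w_i=\tfrac1{\sqrt2}(-\cos\theta_i,-\sin\theta_i,1).$$
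In dimension $3^n$ we use the Kronecker powers $U_i=B_i^{\otimes n}$. We will show that the effect of each Kronecker factor on the loss decays geometrically with its depth.

Let $F_i^n(t)$ be the span of the first $t$ rows of $B_i^{\otimes n}$. The matrix $O=\operatorname{diag}(-1,-1,1)$ exchanges $u_i$ and $w_i$ and negates $v_i$. Hence
$$F_i^n(t)^\perp=O^{\otimes n}F_i^n(3^n-t).\tag{4}$$

First take $n=1$, and treat vectors as columns. For $i\ne j$ we have $u_i^Tu_j=1/4$ and $u_i^Tw_j=3/4$. The basis $\hat u_i$ dual to the $u_i$ therefore satisfies
$$\|\hat u_i\|^2=\tfrac{10}9,\qquad \hat u_i^T\hat u_j=-\tfrac29,\qquad \tfrac43w_1=\hat u_2+\hat u_3.$$
For each allocation $d$ with $|d|=3$, the three spaces $F_l^1(d_l)$ are complementary. Let $M(d)=(M_1(d),M_2(d),M_3(d))$ be the projections onto each along the other two. Up to permutation of the blocks,
$$\begin{aligned}M(3,0,0)&=(I,0,0),\\ M(2,1,0)&=\big(I-\tfrac43u_2w_1^T,\ \tfrac43u_2w_1^T,\ 0\big),\\ M(1,1,1)&=\big(u_1\hat u_1^T,\ u_2\hat u_2^T,\ u_3\hat u_3^T\big).\end{aligned}\tag{5}$$

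The real simplex $\{d\ge0:|d|=3\}$ is covered by nine triangles. Six *upward* triangles have vertices $d^i=b+e_i$ with $|b|=2$, where $e_i$ is the $i$th unit vector. Three *downward* triangles have vertices $d^i=b-e_i$, with $b$ a permutation of $(2,1,1)$. For each triangle, define a linear map on $3\times3$ matrices by
$$T(\Gamma)_{ll'}=\frac13\sum_{i,j}\Gamma_{ij}\operatorname{tr}\big(M_l(d^i)M_{l'}(d^j)^T\big).$$
Let $\mathcal C$ be the cone of positive semidefinite matrices that annihilate $\mathbf 1=(1,1,1)^T$.

*Lemma 1:* Each of the nine maps preserves $\mathcal C$, and for $\Gamma\in\mathcal C$,
$$\operatorname{tr}T(\Gamma)\le\tfrac{14}{27}\big(\operatorname{tr}\Gamma+\|\Gamma\|\big),\qquad \operatorname{tr}T(\Gamma)+\|T(\Gamma)\|\le\tfrac{50}{27}\operatorname{tr}\Gamma.\tag{6}$$

*Proof:* Let $\xi\perp\mathbf 1$ be a unit vector. Then $S=3T(\xi\xi^T)$ is the Frobenius Gram matrix of the triple $D=\sum_i\xi_iM(d^i)$. The three components of $D$ sum to zero, so $S\in\mathcal C$. We show that $\operatorname{tr}S+\|S\|\le50/9$. By symmetry there are three cases, each computed from (5).

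*Case $b=(1,1,0)$.* Here
$$D=\big[\xi_1(u_3-u_2,\,u_2,\,-u_3)+\xi_2(u_1,\,u_3-u_1,\,-u_3)\big]\hat u_3^T,\qquad \operatorname{tr}S=\frac{25-15\xi_3^2}9.$$
The claim follows from $\|S\|\le\operatorname{tr}S$.

*Case $b=(2,1,1)$.* Here
$$D=(u_3-u_2,\,u_2,\,-u_3)(\xi_3\hat u_3-\xi_2\hat u_2)^T,\qquad \operatorname{tr}S=\frac{28-21\xi_1^2}9.$$
The Gram matrix of $(u_3-u_2,u_2,-u_3)$ has eigenvalues $0$, $5/4$ and $9/4$. Thus $\|S\|=\frac9{14}\operatorname{tr}S\le2$, and the sum is at most $46/9$.

*Case $b=(2,0,0)$.* Put $t=-\xi_2\xi_3\le1/2$. Here
$$D=\tfrac43(-\xi_2u_2-\xi_3u_3,\ \xi_2u_2,\ \xi_3u_3)w_1^T,\qquad \operatorname{tr}S=\frac{28-24\xi_1^2}9=\frac{16+24t}9.$$
The principal $2\times2$ minors of $S$ sum to $3(16/9)^2(15/16)t^2=80t^2/9$. Since $\|S\|\le28/9$, the second eigenvalue is at least $20t^2/7$. Therefore
$$\operatorname{tr}S+\|S\|\le\frac{32+48t}9-\frac{20t^2}7\le\frac{56}9-\frac57<\frac{50}9.$$

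Decomposing $\Gamma$ spectrally now proves the second inequality in (6). For the first, the three quadratic forms $\operatorname{tr}S$ on $\mathbf 1^\perp$ have eigenvalue pairs $(25,15)/9$, $(28,14)/9$ and $(28,12)/9$. Let $\mu_1\ge\mu_2$ be the eigenvalues of $\Gamma$ on this plane. Pairing eigenvalues in decreasing order gives $3\operatorname{tr}T(\Gamma)\le(28\mu_1+14\mu_2)/9$ in every case. ∎

*Theorem 2:* For all $m$ and $\rho$, we have $R_3(m,\rho)\le153$. If $m=3^n$, the design $U_i=B_i^{\otimes n}$ satisfies $\|A(c)^{-1}\|_F^2\le51m$ for every allocation.

*Proof:* We show by induction on $n$ that the spaces $F_l^n(c_l)$ are complementary, and compute the associated projections $Y_l(c)$. The case $n=0$ is immediate.

Let $k=3^{n-1}$, and choose a triangle containing $c/k$. Then $c=kb+c'$ if it is upward and $c=kb-c'$ if it is downward, where $c'$ is an allocation in dimension $k$. In the upward case put $E_i=Y_i(c')$. In the downward case put $E_i=O^{\otimes(n-1)}Y_i(c')^TO^{\otimes(n-1)}$, so that $\ker E_i=F_i^{n-1}(k-c_i')$ by (4). We claim that
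$$Y_l(c)=\sum_iM_l(d^i)\otimes E_i.\tag{7}$$
The right sides are idempotent, annihilate one another, and sum to $I$. The range of the $l$th is $\bigoplus_iF_l^1(d_l^i)\otimes\operatorname{range}E_i$. In the two cases this equals, respectively,
$$F_l^1(b_l)\otimes\mathbb R^k+F_l^1(b_l+1)\otimes F_l^{n-1}(c_l'),$$
$$F_l^1(b_l-1)\otimes\mathbb R^k+F_l^1(b_l)\otimes F_l^{n-1}(k-c_l').$$
Each is $F_l^n(c_l)$, which proves complementarity and (7).

For a square matrix $X$ of size $p$, put $X^\circ=X-(\operatorname{tr}X/p)I$. For a triple of such matrices, put $\Gamma(X)_{ll'}=\operatorname{tr}(X_l^\circ X_{l'}^{\circ T})/p$. This matrix belongs to $\mathcal C$ when the triple sums to $I$. The projection $Y_l$ is $G_l^T$ times the $l$th row block of $A^{-T}$, and $G_l$ has orthonormal rows. Hence
$$\frac{\|A(c)^{-1}\|_F^2}m=\sum_l\frac{\|Y_l(c)\|_F^2}m=\sum_l\Big(\frac{c_l}m\Big)^2+\operatorname{tr}\Gamma(Y(c)).\tag{8}$$

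Put $\bar M=\sum_i(c_i'/k)M(d^i)$. Then (7) reads $Y_l(c)=\bar M_l\otimes I+\sum_iM_l(d^i)\otimes E_i^\circ$. The last sum is orthogonal to every matrix $X\otimes I$, and $\Gamma(E)=\Gamma(Y(c'))$. Therefore
$$\Gamma(Y(c))=\Gamma(\bar M)+T\big(\Gamma(Y(c'))\big).\tag{9}$$

For the triples in (5), $\operatorname{tr}\Gamma$ equals $0$, $26/27$ and $7/9$. By convexity, $\operatorname{tr}\Gamma(\bar M)\le26/27$. By Lemma 1, one map $T$ multiplies the trace by at most $28/27$, and a composition of any two multiplies it by at most $700/729$. Iterating (9) down to dimension 1, where $\Gamma=0$, gives
$$\operatorname{tr}\Gamma(Y(c))\le\frac{26}{27}\cdot\frac{1+28/27}{1-700/729}=\frac{1430}{29}<50.$$
Together with (8), this proves the second assertion.

For general $m$, choose $n$ with $m\le3^n<3m$. Take the last $m$ rows of $B_1^{\otimes n}$ and the first $m$ rows of the other two matrices, all restricted to $F_1^n(3^n-m)^\perp$. These are three $m\times m$ matrices of norm at most 1. In the basis of rows of $B_1^{\otimes n}$, the large matrix for the allocation $c+(3^n-m)e_1$ is block triangular with diagonal blocks $I$ and $A(c)$. Thus $\|A(c)^{-1}\|_F^2\le51\cdot3^n\le153m$, and (3) applies. ∎

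## V. PERFORMANCE LIMITS FOR MANY BLOCKS

For $N\ge3$ and integers $2\le q<N$, define
$$\beta_q=\log\frac{q(N-1)}{(q-1)N},\qquad D_q=q\log q-2(q-1)\log(q-1)+(q-2)\log(q-2),$$
with natural logarithms and $0\log0=0$. Put
$$\gamma_N=\max_{2\le q<N}\frac{2\beta_q}{D_q}.$$
This increases with $N$. We have $\gamma_3=\log_2(4/3)$, and $q=3$ gives
$$\gamma_8\ge\frac{\log(441/256)}{\log(432/256)}>1.\tag{10}$$
For $q\ge3$, we have $D_q\le1/(q-2)$ and $\beta_q\ge1/q-1/(N-1)$. Taking $q=\lceil\sqrt N\rceil$ gives
$$\gamma_N>2-6/\sqrt N\qquad(N\ge8).\tag{11}$$

The proof examines mixed second differences of a log-determinant. Away from the border line they are nonpositive, and the Welch bound for subspaces [11], [12] forces a negative contribution at every scale. Their total cannot be very negative, so the differences on the border line must be large. This accumulation over scales is in the spirit of Roth's discrepancy bound [13].

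Below, $C$ denotes positive constants depending only on $N$ and the chosen exponent $\gamma$. Matrices may be complex.

For the next two lemmas, assume that the rows of the $U_i$ have norm at most 2 and that $A(c)$ is invertible for every allocation. Fix an integer $1\le k\le m$ and put $n=\lfloor m/k\rfloor$. For $a\in\{0,\dots,n\}^N$, let $A[a]$ stack the first $ka_i$ rows of each $U_i$, with $m-nk$ further rows for block 1. This matrix has full rank, and it is square when $|a|=n$. Define
$$\psi(a)=\begin{cases}k^{-1}\log\det(A[a]A[a]^*),&|a|\le n,\\ k^{-1}\log\det(A[a]^*A[a]),&|a|\ge n.\end{cases}$$
For $i\ne j$, whenever the four points are in the domain, put
$$\Delta_{ij}^t(b)=\psi(b+te_i+te_j)-\psi(b+te_i)-\psi(b+te_j)+\psi(b).$$
Writing $\Delta_{ij}=\Delta_{ij}^1$, we have
$$\Delta_{ij}^t(b)=\sum_{0\le x,y<t}\Delta_{ij}(b+xe_i+ye_j).\tag{12}$$

*Lemma 2:* If $|b|\ne n-1$, then $\Delta_{ij}(b)\le0$. Moreover, for $2\le q<N$ and $t\ge1$:

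1. If $|a|=n-qt$, the mean of $-\Delta_{ij}^t(a)$ over $i\ne j$ is at least $\beta_qt$.
2. If $|a|=n+qt$ and all $a_i\ge t$, the mean of $-\Delta_{ij}^t(a-te_i-te_j)$ over $i\ne j$ is at least $\beta_qt$.

*Proof:* Write $A=A[a]$. If $|a|\le n-2t$, let the columns of $W$ be an orthonormal basis of $\ker A$. Appending rows $R$ multiplies $\det(AA^*)$ by $\det(RWW^*R^*)$. Let $Z_i$ be the next $tk$ rows of block $i$, multiplied by $W$.

If $|a|\ge n+2t$, let the columns of $W$ be an orthonormal basis of $\ker A^*$. Deleting a set $J$ of rows multiplies $\det(A^*A)$ by
$$\det\big(I-A_J(A^*A)^{-1}A_J^*\big)=\det(W_JW_J^*).$$
Let $Z_i=W_J$, where $J$ indexes the last $tk$ rows of block $i$ in $A$.

In either case, the mixed difference over the square of side $t$ extending from $a$ toward the border line equals
$$\frac1k\log\frac{\det\begin{pmatrix}Z_iZ_i^*&Z_iZ_j^*\\ Z_jZ_i^*&Z_jZ_j^*\end{pmatrix}}{\det(Z_iZ_i^*)\det(Z_jZ_j^*)}=\frac1k\sum_{l=1}^{tk}\log(1-\cos^2\vartheta_{ij,l}).\tag{13}$$
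Here the $\vartheta_{ij,l}$ are the principal angles between the row spaces of $Z_i$ and $Z_j$. Taking $t=1$ proves the sign assertion.

In assertions 1 and 2, these row spaces have dimension $d=tk$ and lie in a space of dimension $qd$. Their orthogonal projections $\Pi_i$ satisfy
$$Nd+\sum_{i\ne j}\sum_l\cos^2\vartheta_{ij,l}=\Big\|\sum_i\Pi_i\Big\|_F^2\ge\frac{(Nd)^2}{qd}.$$
The mean squared cosine is thus at least $(N/q-1)/(N-1)=1-e^{-\beta_q}$. Jensen's inequality in (13) finishes the proof. ∎

*Lemma 3:* Let $0<\gamma<\gamma_N$. The mean of $\Delta_{ij}(b)$ over all $i\ne j$ and all $b\ge0$ with $|b|=n-1$ is at least $\gamma\log n-C$.

*Proof:* Let $\omega(s)=\binom{s+N-1}{N-1}$ count the nonnegative integer vectors with sum $s$, and put $\omega=\omega(n-1)$. Define
$$\mathcal S_{ij}=\{b\ge0:\ |b|-b_i\le n-1,\ |b|-b_j\le n-1\}.$$

Fix the coordinates other than $i,j$, with sum $n-\ell$, where $\ell\ge1$. This slice of $\mathcal S_{ij}$ is the square $0\le b_i,b_j<\ell$, and it contains $\ell$ points with $|b|=n-1$. Displaying only coordinates $i,j$, the sum of $\Delta_{ij}$ over the slice is
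$$[\psi(\ell,\ell)-\psi(0,\ell)]-[\psi(\ell,0)-\psi(0,0)]\ge-\ell\log4.$$
The first bracket is nonnegative because adding rows increases $A^*A$. The second is at most $\ell\log4$ by Hadamard's inequality. Summing over slices gives
$$\sum_{|b|=n-1}\Delta_{ij}(b)\ge V_{ij}-\omega\log4,\qquad V_{ij}:=-\sum_{b\in\mathcal S_{ij},\ |b|\ne n-1}\Delta_{ij}(b).\tag{14}$$
Every term contributes nonnegatively to $V_{ij}$, by Lemma 2.

Choose $q$ and a positive integer $t_0$ with $2\beta_q/(D_q+1/t_0)\ge\gamma$. For each integer $t_0\le t\le n/(N^2q)$, apply Lemma 2 at the following points:

- all $a\ge0$ with $|a|=n-qt$;
- all $a$ with $|a|=n+qt$ and every $a_l\ge qt$.

These sets have sizes $\omega(n-qt)$ and $\omega(n-(N-1)qt)$. Since $\omega(s)/\omega\ge(s/n)^{N-1}$ for $0\le s\le n$, each size is at least $\omega(1-N^2qt/n)$. Weight the resulting inequalities by $t^{-2}$ and add them. Their right sides total at least
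$$2\beta_q\omega\sum_t\frac1t\Big(1-\frac{N^2qt}n\Big)\ge2\beta_q\omega(\log n-C).\tag{15}$$

Now expand their left sides by (12). Every term $-\Delta_{ij}(b)$ that occurs has $|b|=n-1\pm v$ for some $v\ge1$. It also has $b\in\mathcal S_{ij}$. This is clear for the first set. For the second, $|b|-b_i\le|a|-a_i-1\le n-1$, and likewise for $j$.

At scale $t$, a given term occurs at most
$$\#\{0\le x,y<t:\ x+y=qt-1-v\}=\big(t-|(q-1)t-v|\big)_+$$
times. The function $\phi(t)=t^{-2}(t-|(q-1)t-v|)_+$ is unimodal and is at most $1/t$. Its integral is
$$\int_{v/q}^{v/(q-1)}\frac{qt-v}{t^2}\,dt+\int_{v/(q-1)}^{v/(q-2)}\frac{v-(q-2)t}{t^2}\,dt=D_q,$$
where the last limit is infinite if $q=2$. Each term therefore has total weight at most $\sum_{t\ge t_0}\phi(t)\le D_q+1/t_0$.

Comparison with (15) shows that the mean of $V_{ij}$ over $i\ne j$ is at least $\omega(\gamma\log n-C)$. Substituting into (14) proves the lemma. ∎

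We next convert these large differences into many small singular values. A Gaussian perturbation, used for a similar purpose in [14], prevents a few extremely small singular values from accounting for the whole determinant.

*Theorem 3:* Let $N\ge3$ and $0<\gamma<\gamma_N$. Let $U_1,\dots,U_N$ be real or complex $m\times m$ matrices with rows of norm at most 1. For every integer $1\le r\le m/2$, there is an allocation $c$ such that at least $r$ singular values of $A(c)$ satisfy
$$\sigma^2\le C(r/m)^\gamma.$$

*Proof:* Let $\delta$ be the minimum, over allocations, of the $r$th smallest singular value. We may assume $\delta>0$. Since $\|A(c)\|_F^2\le m$, we have $\delta^2\le2$.

*Step 1: Perturbation.* Let $\Xi$ be an $Nm\times m$ matrix of independent circular complex Gaussians of variance $1/m$. Add $\eta\Xi$ to the stack of the $U_i$, where $\eta=\delta/(24\sqrt N)$. The perturbed matrices $\tilde A(c)$ are almost surely all invertible.

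A standard real Gaussian $p\times m$ matrix has expected norm at most $\sqrt p+\sqrt m$ [15]. Hence $\mathbb E\|\Xi\|\le3\sqrt N$, and the event
$$\|\eta\Xi\|\le\delta/2\tag{16}$$
has probability at least $3/4$. Define
$$h(c)=\max_{0\le l<r}\ \sum_{p=1}^l\log\frac{\delta\,\sigma_p(\tilde A(c)^{-1})}2\ \ge0.$$
On the event (16), all perturbed rows have norm at most 2, and $\sigma_p(\tilde A(c)^{-1})\le2/\delta$ for $p\ge r$. On that event, therefore,
$$h(c)=\sum_{p=1}^m\log^+\frac{\delta\,\sigma_p(\tilde A(c)^{-1})}2.\tag{17}$$

*Step 2: The expectation of $h$.* Fix $c$. For a set $J$ of $l$ rows of $\tilde A$, let the columns of $W^J$ be an orthonormal basis of the kernel of the other rows. The columns of $\tilde A^{-1}$ indexed by $J$ form the matrix $W^J(\tilde A_JW^J)^{-1}$. Bounding the spectral norm of the $l$th exterior power by the sum of its column norms gives
$$\prod_{p\le l}\sigma_p(\tilde A^{-1})\le\sum_{|J|=l}|\det(\tilde A_JW^J)|^{-1}.$$

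Given the other rows, $\tilde A_JW^J$ is a fixed matrix plus independent Gaussians of variance $\eta^2/m$. Its absolute determinant is the product of the distances of successive rows from the span of their predecessors. Conditionally, these distances are norms of shifted Gaussian vectors of dimensions $l,\dots,1$.

A shift cannot increase the Gaussian probability of a centered ball [16]. Also, a standard Gaussian $g\in\mathbb C^p$ satisfies $\mathbb E\|g\|^{-1}\le2/\sqrt p$: the expectation is $\sqrt\pi$ for $p=1$, and $\mathbb E\|g\|^{-2}=1/(p-1)$ for $p\ge2$. Thus
$$\mathbb E\prod_{p\le l}\frac{\delta\,\sigma_p(\tilde A^{-1})}2\le\binom ml\frac{(\delta\sqrt m/\eta)^l}{\sqrt{l!}}\le\Big[24\sqrt N\Big(\frac{em}l\Big)^{3/2}\Big]^l.$$
The last expression increases with $l\le m$. Summing over $l<r$ bounds $\mathbb E e^{h(c)}$, and Jensen's inequality gives
$$\mathbb E\,h(c)\le Cr\log(m/r).\tag{18}$$

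*Step 3: Differences on the border line.* Take $k=\lceil r\log(m/r)\rceil\le m$, and define $n$, $\psi$ and $\Delta_{ij}$ for the perturbed design. Let $|b|=n-1$ and $A_0=\tilde A[b]$. Let $R$ and $R'$ be the next $k$ rows of blocks $i$ and $j$. Up to row order, the stacks $A_1=[A_0;R]$ and $A_2=[A_0;R']$ equal $\tilde A(c)$ and $\tilde A(c')$ for two allocations $c,c'$.

Pad $A_1^{-1}$ and $A_2^{-1}$ with zero columns to obtain matrices $X$ and $X'$ whose columns are indexed by the rows of $[A_0;R;R']$. Then $A_0(X-X')=0$ and $R'(X-X')=[R'A_1^{-1},\,-I]$. With $W$ an orthonormal basis of $\ker A_0$, it follows that
$$X-X'=W(R'W)^{-1}[R'A_1^{-1},\,-I].$$
Consequently
$$\prod_{p\le k}\sigma_p(X-X')^2=\frac{\det\big(I+R'(A_1^*A_1)^{-1}R'^*\big)}{|\det(R'W)|^2}=e^{k\Delta_{ij}(b)}.\tag{19}$$
For the last equality, the numerator is $e^{k[\psi(b+e_i+e_j)-\psi(b+e_i)]}$ and the denominator is $e^{k[\psi(b+e_j)-\psi(b)]}$.

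By Weyl's inequality, both $\sigma_{2p-1}(X-X')$ and $\sigma_{2p}(X-X')$ are at most $2\max\{\sigma_p(X),\sigma_p(X')\}$. On the event (16), equations (17) and (19) thus give
$$\Delta_{ij}(b)\le2\log\frac4\delta+\frac4k\big(h(c)+h(c')\big).\tag{20}$$

*Step 4: Comparison.* By (18) and Markov's inequality, the mean of the last term of (20) over $i,j,b$ is at most $C$ with probability at least $3/4$. Fix a perturbation for which this bound, (16) and invertibility all hold.

Apply Lemma 3 with $\gamma'=(\gamma+\gamma_N)/2$. Together with (20), it gives $\delta^2\le Cn^{-\gamma'}$. Since $n\ge C^{-1}(m/r)/\log(m/r)$ and $\gamma'>\gamma$, we conclude that $\delta^2\le C(r/m)^\gamma$. ∎

*Theorem 4:* Let $N\ge8$ and $1<\gamma<\gamma_N$. For all $m$ and all $\rho\ge1$,
$$R_N(m,\rho)\ge C^{-1}\min\{m,\rho^{1/\gamma}\}^{\gamma-1}.\tag{21}$$
Moreover, with $C_N$ depending only on $N$,
$$C_N^{-1}\rho^{1/2-3/\sqrt N}\le\liminf_{m\to\infty}R_N(m,\rho)\le\limsup_{m\to\infty}R_N(m,\rho)\le6\sqrt\rho.\tag{22}$$

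*Proof:* The range of $\gamma$ is nonempty by (10). Put $\mu=\min\{m,\rho^{1/\gamma}\}$. Since $R_N\ge1$, we may assume $\mu\ge4$. Take the $U_i$ orthogonal, so that $\sum_iP_i=A(c)^TA(c)$. Apply Theorem 3 with $r=\lceil m/\mu\rceil\le2m/\mu$. Since $\lambda\le\mu^{-\gamma}$, equation (2) gives
$$L(c)\ge\frac{r/m}{\lambda+C(r/m)^\gamma}\ge C^{-1}\mu^{\gamma-1}.$$
This proves (21). By (11), we can choose $\gamma>\max\{1,2-6/\sqrt N\}$. Then $1-1/\gamma\ge1/2-3/\sqrt N$, which gives the lower bound in (22).

For the upper bound, let $U_i=X_i/3$, where the $X_i$ have independent real Gaussian entries of variance $1/m$. All $\|U_i\|\le1$ with probability tending to one [15]. In that case $L(c)\le2f(c)$, where
$$f(c)=m^{-1}\operatorname{tr}\big(\lambda I+A(c)^TA(c)\big)^{-1}.$$
Each $3A(c)$ is a square Gaussian matrix. Its singular values have limiting density $\pi^{-1}\sqrt{4-s^2}\le2/\pi$ on $[0,2]$ [17]. Hence
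$$\lim_{m\to\infty}\mathbb Ef(c)\le\frac2\pi\int_0^\infty\frac{ds}{\lambda+s^2/9}=3\sqrt\rho.$$
For fixed $\lambda$, the function $f(c)$ is $O(1/m)$-Lipschitz in the underlying standard Gaussian entries. By Gaussian concentration [15], any fixed deviation from its mean has probability $e^{-\Omega(m^2)}$. A union bound over the at most $(m+1)^N$ allocations completes the proof. ∎

A redesigned system has an MSE per state of order $\rho^{-1}$. For many blocks and a large state, Theorem 4 shows that the best nested system has a worst-allocation MSE close to order $\rho^{-1/2}$. By Theorem 1, the full exponent is recovered once each block adapts to its own budget.

## VI. APPLICATIONS

### A. Blocks With Different Measurement Matrices

Consider the model $z_i=H_ix+n_i$ of [1]. Suppose every $H_i$ has rank $m$, and the noise blocks have positive definite covariances and are uncorrelated with one another and with $x$. Let $\hat x_i=x+\varepsilon_i$ be the local weighted least-squares estimate.

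The residual $z_i-H_i\hat x_i$ is uncorrelated with $x$ and with every $\hat x_j$. Replacing $G_iz_i$ by $G_iH_i\hat x_i$ therefore cannot increase the MSE, and it preserves nesting. So it suffices to preprocess the $\hat x_i$.

Suppose that the eigenvalues of $\operatorname{Cov}(x)$ and of every $\lambda^{-1}\operatorname{Cov}(\varepsilon_i)$ lie in $[1/\kappa,\kappa]$. The MSE of any fixed linear estimator is then within a factor $\kappa$ of its value in model (1). The loss bounds in Theorems 1, 2 and 4 consequently hold up to a factor $\kappa^2$.

### B. Spare Link Capacity

One might try to repair a nested design by letting the fusion center request $s$ further values from blocks of its choice. This adds a positive semidefinite matrix of rank at most $s$ to $\sum_iP_i$.

Let $N\ge8$, $1<\gamma<\gamma_N$ and $1\le s\le m/4$. By Theorem 3 with $r=2s$ and eigenvalue interlacing, some allocation leaves $s$ eigenvalues at most $C(s/m)^\gamma$, whichever values are requested. When $\rho\ge(m/s)^\gamma$, the MSE therefore still exceeds $m\lambda/(1+\lambda)$ by a factor of at least $C^{-1}(m/s)^{\gamma-1}$. A loss bounded uniformly in $m$ and $\rho$ requires spare capacity proportional to $m$.

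### C. Coded Matrix–Vector Multiplication

In [8], workers process coded tasks in a fixed order, and decoding inverts a matrix $A(c)$. Suppose each of $N\ge3$ workers stores $m$ tasks, with real or complex coding vectors of unit norm in dimension $m\ge2$. Theorem 3 with $r=1$ shows that every such scheme has worst-case condition number at least $C^{-1}m^{\gamma/2}$, for each $0<\gamma<\gamma_N$. The exponent $\gamma_N/2$ exceeds $0.2$ for three workers, and exceeds $1-3/\sqrt N$ for $N\ge8$.

For three blocks, the error in the worst direction must thus grow polynomially in $m$ relative to the noise level, although Theorem 2 keeps the average over directions bounded.

## VII. CONCLUSION

We studied whether fixed transforms can serve every allocation on the border line when each block observes the whole state with comparable accuracy. In the white model, nesting is free for two blocks and has constant cost for three. From eight blocks on, it costs a power of the signal-to-noise ratio in large dimension, with an optimal exponent that tends to $1/2$ as the number of blocks grows.

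We have not determined whether the price is bounded for $4\le N\le7$, or found the exact exponent for a fixed $N\ge8$. Blocks of deficient rank also lie outside the present results.

## REFERENCES

[1] H. Ma, Y.-H. Yang, Y. Chen, K. J. R. Liu, and Q. Wang, "Distributed state estimation with dimension reduction preprocessing," *IEEE Trans. Signal Process.*, vol. 62, no. 12, 2014.

[2] I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, no. 8, 2007.

[3] M. Gastpar, P. L. Dragotti, and M. Vetterli, "The distributed Karhunen–Loève transform," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, 2006.

[4] J. Fang and H. Li, "Optimal/near-optimal dimensionality reduction for distributed estimation in homogeneous and certain inhomogeneous scenarios," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

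[5] N. Goela and M. Gastpar, "Distributed Karhunen–Loève transform with nested subspaces," in *Proc. IEEE ICASSP*, 2009.

[6] S. Tavildar and P. Viswanath, "Approximately universal codes over slow-fading channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[7] P. O. Vontobel and A. Ganesan, "On universally decodable matrices for space-time coding," arXiv:cs/0601075, 2006.

[8] A. Ramamoorthy, L. Tang, and P. O. Vontobel, "Universally decodable matrices for distributed matrix-vector multiplication," arXiv:1901.10674, 2019.

[9] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," arXiv:1202.4525, 2012.

[10] M. Haikin and R. Zamir, "Analog coding of a source with erasures," arXiv:1602.03498, 2016.

[11] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, 1974.

[12] J. H. Conway, R. H. Hardin, and N. J. A. Sloane, "Packing lines, planes, etc.: Packings in Grassmannian spaces," *Exp. Math.*, vol. 5, 1996.

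[13] K. F. Roth, "On irregularities of distribution," *Mathematika*, vol. 1, 1954.

[14] P. Śniady, "Random regularization of Brown spectral measure," *J. Funct. Anal.*, vol. 193, 2002.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[17] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, 1967.
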